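# Detecting a Target That Hides in the Noise, From Multiple Looks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $m$ frames of $n$ pixels of Gaussian noise. A target, if present, adds $\mu=\sqrt{2s\log n}$ to one pixel of each frame. Jin (2004) found how many frames are needed for detection when the position of the target is uniform and independent of the noise. We determine the cost of removing this independence.

For a target that sees all the noise before choosing its positions, we solve the minimax testing problem exactly, for every $n$, $m$ and $\mu$, by constructing a least favorable strategy. For $0<s<4$, the critical number of frames is $m^*\sim\sqrt{\pi/2}\,\mu^{-1}n^{1-s/4}$. If $m/m^*\to c$, the minimax sum of errors tends to $2\Phi(-\sqrt c/2)$.

We also find the detection boundary for a target that sees only a Gaussian component of the noise and must choose among $d$ randomly offered pixels. A choice between two pixels already raises Jin's boundary at every $0<s<1$. A two-sided Higher Criticism attains all these boundaries without knowing the parameters, whereas the one-sided version can be made powerless.

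For the target that sees all the noise, the exact solution extends to positive log-concave noise densities, and the sharp asymptotics extend to all generalized Gaussian densities.

**Keywords**: Detection Boundary, Higher Criticism, Least Favorable Strategy, Likelihood Ratio, Log-concavity, Multiple Looks.

**AMS subject classifications**: Primary 62G10, 62C20. Secondary 60E15.

# 1 Introduction

Suppose that a faint target occupies one pixel in each of many noisy frames, and moves between frames. Jin [12] showed that there is a sharp threshold for the number of frames needed to detect it, and that Higher Criticism [5] attains the threshold. In that work the target takes no notice of the noise. This is natural for a star or a molecule, but less so in two other applications mentioned there.

1. *Steganography.* The noise is the cover image. The sender holds the image and can choose which pixels to alter.
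2. *Covert communication.* A transmitter that hops among channels may measure the interference on a few of them before it chooses one.

We ask how far the results of [12] extend to such targets.

## 1.1 The Evasive-Target Model

Let $z_j^{(k)}$, $1\le j\le n$, $1\le k\le m$, be i.i.d. $N(0,1)$, and put $N=nm$. We test

$$H_0:\ X_j^{(k)}=z_j^{(k)}\qquad\text{against}\qquad H_1:\ X_j^{(k)}=z_j^{(k)}+\mu\,1\{j=J_k\}. \tag{1.1}$$

In [12] the positions $J_k$ are i.i.d. uniform and independent of $z$. With the calibration

$$\mu=\sqrt{2s\log n},\qquad m=\lceil n^r\rceil, \tag{1.2}$$

reliable detection is then possible for $r>\rho^*(s)$ and impossible for $r<\rho^*(s)$, where

$$\rho^*(s)=\begin{cases}1-2s,&0<s\le 1/3,\\ (1-s)^2/(4s),&1/3<s<1.\end{cases}$$

We consider two kinds of evasive target.

A *fully informed target* chooses $(J_1,\dots,J_m)$ as any measurable function of $z$ and an independent random seed. We call this function its *strategy*.

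An *$(a,d)$-target*, where $0\le a\le1$ and $1\le d\le n$, is more limited. Write

$$z_j^{(k)}=\sqrt a\,W_j^{(k)}+\sqrt{1-a}\,V_j^{(k)},$$

with all $W$'s and $V$'s i.i.d. $N(0,1)$. Independently, let $D_1,\dots,D_m$ be i.i.d. uniform $d$-element subsets of $\{1,\dots,n\}$. The target sees all the $W$'s and $D$'s, may randomize, and must choose $J_k\in D_k$. Thus $d=1$ is Jin's model, and $(a,d)=(1,n)$ is the fully informed target.

The statistician sees only $X$. The *risk* of a test is its Type I error plus the supremum of its Type II error over all strategies. Let $R$ be the infimum of the risk over all tests, which may depend on $\mu$, $a$ and $d$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

## 1.2 Log-likelihood Ratio and Limit Law

Divide each observation by $\mu$ with remainder:

$$X_j^{(k)}=\mu K_j^{(k)}+U_j^{(k)},\qquad K_j^{(k)}\in\mathbb Z,\quad 0\le U_j^{(k)}<\mu .$$

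Let $U^{(k)}$ be the vector of remainders in frame $k$, and let $S^{(k)}=\sum_jK_j^{(k)}$. Let $p(t\mid u)$ be the null probability that $S^{(k)}=t$ given $U^{(k)}=u$. Define

$$\Lambda=\sum_{k=1}^m\log\frac{p(S^{(k)}-1\mid U^{(k)})}{p(S^{(k)}\mid U^{(k)})}.$$

Wherever the target goes, it leaves $U^{(k)}$ unchanged and raises $S^{(k)}$ by one. Our first theorem says that it can conceal everything else.

**Theorem 1.1** *Let $n,m\ge1$ and $\mu>0$ be arbitrary, and let the target be fully informed.*

1. *The law of $\Lambda$ under $H_1$ is the same for all strategies.*
2. *There is a strategy, acting independently on each frame, whose log-likelihood ratio for the full data $X$ is exactly $\Lambda$.*

*Consequently, at every level, the Neyman–Pearson test based on $\Lambda$ maximizes the worst-case power, and $R=E_0\min(1,e^\Lambda)$.*

To evaluate $R$, let $Z\sim N(0,1)$ and put

$$f(x)=-\frac{\sum_{i\in\mathbb Z}i\,\phi(x+i\mu)}{\sum_{i\in\mathbb Z}\phi(x+i\mu)},\qquad v=v(\mu)=Ef(Z)^2,\qquad m^*=nv. \tag{1.3}$$

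For large $\mu$, the function $f$ is a smoothed staircase with unit steps at $\pm\mu/2,\pm3\mu/2,\dots$. The *staircase test* rejects $H_0$ when $\sum_{j,k}f(X_j^{(k)})>m/2$.

**Theorem 1.2** *Let the target be fully informed.*

1. *For all $n,m,\mu$, the staircase test has risk at most $4m^*/m$.*
2. *Suppose that $\mu=\mu_n\ge1$, $m^*\to\infty$ and $m/m^*\to c\in[0,\infty]$. Then both $R$ and the risk of the staircase test tend to $2\Phi(-\sqrt c/2)$. If $0<c<\infty$, then also*
$$\Lambda\Longrightarrow N(-c/2,c)\ \text{ under }H_0,\qquad \Lambda\Longrightarrow N(c/2,c)\ \text{ under }H_1.$$
3. *As $\mu\to\infty$, $\ v(\mu)\sim\frac\pi2\,P(Z>\mu/2)$.*

For $\mu=\sqrt{2s\log n}$ this gives

$$m^*\sim\sqrt{\pi/2}\;\mu^{-1}\,n^{1-s/4}.$$

An indifferent target can be detected from one frame when $s>1$. A fully informed target remains undetectable for polynomially many frames at every $s<4$, that is, up to twice the amplitude.

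## 1.3 Detection Boundary

We turn to the $(a,d)$-target, with $a$ fixed. We assume that either $d$ is fixed, in which case we put $\kappa=0$, or $d\to\infty$ with $\log d/\log n\to\kappa\in[0,1]$. Define

$$b=\max\Big\{\frac{\sqrt s}2,\ \sqrt s-\sqrt{a\kappa}\Big\},\qquad \sigma^2=1-a+\lim\frac ad,$$

and

$$\rho(b,\sigma)=\min_{y\ge0}\ \max\big\{y^2,\ 1+2y^2-(b+\sigma y)^2\big\}. \tag{1.4}$$

This function is continuous, is at most $1$, and vanishes for $b\ge1$. For $b<1$ it equals

$$\rho(b,\sigma)=\begin{cases}1-\dfrac{2b^2}{2-\sigma^2},&(4-\sigma^2)b^2\le(2-\sigma^2)^2,\\[3mm] \Big(\dfrac{1-b^2}{b\sigma+\sqrt{b^2+\sigma^2-1}}\Big)^2,&\text{otherwise.}\end{cases} \tag{1.5}$$

**Theorem 1.3** *Fix $s,r>0$ in (1.2), and consider an $(a,d)$-target as above.*

1. *If $r>\rho(b,\sigma)$, then $R\to0$.*
2. *If $r<\rho(b,\sigma)$, then $R\to1$. In fact, there is a strategy, acting independently on each frame, for which the total variation distance between the null and alternative laws tends to $0$.*

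Here are some special cases.

| Target | Detection boundary |
|---|---|
| $d=1$ or $a=0$ | $\rho^*(s)$ |
| $a=1$, $d=2$ | $1-4s/3$ for $s\le 9/14$; $\ 2(\sqrt s-\sqrt{2s-1})^2$ for $9/14<s<1$ |
| $a=1$, $d\to\infty$, $\kappa=0$ | $1-s$ for $s<1$ |
| $a=1$, $d=n$ | $1-s/4$ for $s<4$ |

Whenever $a>0$ and $d\ge2$, we have

$$\rho(b,\sigma)>\rho^*(s)\qquad\text{for all }0<s<1. \tag{1.6}$$

So Jin's boundary survives in this family only when the target has no choice or no information. One binary choice per frame, based on any fixed positive fraction of the noise variance, multiplies the required number of frames by a power of $n$.

## 1.4 Higher Criticism and Optimal Adaptivity

The tests of Section 1.2 require $\mu$, and are designed for the strongest target. To adapt to all the parameters, let $A_X(t)$ be the number of observations exceeding $t$, and define the two-sided Higher Criticism

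$$HC^\pm(X)=\sup_{t\in\mathbb R}\frac{|A_X(t)-N\bar\Phi(t)|}{\sqrt{N\Phi(t)\bar\Phi(t)}}.$$

The statistic $HC_N^*$ used in [12] is one-sided. It depends only on the $\alpha_0N$ largest observations, for a fixed $\alpha_0<1$.

**Theorem 1.4** *Assume the calibration (1.2).*

1. *In the setting of Theorem 1.3, the test that rejects when $HC^\pm>\sqrt{4\log\log N}$ has risk tending to $0$ whenever $r>\rho(b,\sigma)$.*
2. *Let $0<s<1$ and $\rho^*(s)<r<1$. Suppose that a fully informed target takes the pixel with the smallest noise value in each frame. Then both tests of [12] have power tending to $0$: the likelihood ratio test with threshold $0$, and the test $HC^*_N>\sqrt{4\log\log N}$.*

## 1.5 Summary

An evasive target has two means of concealment. With a few choices it avoids large noise values, and so thins the upper tail of its own pixel. This effect is measured by $\sigma$. With polynomially many choices it also sits in a trough of the noise, which reduces its apparent amplitude from $\sqrt s$ to $b$.

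Troughs deeper than $\mu/2$ do not improve the exponent, because the missing trough then becomes more noticeable than the new peak. For the same reason, the adaptive test examines both tails.

## 1.6 Organization

Sections 2–5 prove Theorems 1.1–1.4. Section 6 treats non-Gaussian noise. Section 7 gives a consequence for sparse normal means and discusses related work. Section 8 is a technical appendix. Throughout, $C$ denotes a constant that may depend on the fixed parameters, but not on $n$, $m$, $\mu$ or the strategy.

# 2 Proof of Theorem 1.1

Under any strategy, the pair $(U^{(k)},S^{(k)})$ computed from $X$ equals the pair $(U^{(k)},S^{(k)}+1)$ computed from $z$. This proves part 1. It also shows that $e^\Lambda$ is the likelihood ratio of the reduced data $(U^{(k)},S^{(k)})_{k\le m}$, under every strategy.

For part 2 we use a coupling form of Efron's monotonicity theorem [6]; see also [10]. We prove it in Section 2.1, so that the strategy is explicit.

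**Lemma 2.1** *Let $K_1,\dots,K_n$ be independent, with positive log-concave mass functions on $\mathbb Z$. Let $\nu_t$ be the law of $K=(K_1,\dots,K_n)$ given $\sum_jK_j=t$. There is a randomized rule for choosing an index $J$ from $K$ such that, for every $t$, $K\sim\nu_t$ implies $K+e_J\sim\nu_{t+1}$. Here $e_j$ is the $j$-th unit vector.*

Consider one frame of noise, and condition on its remainders $u$. The integer parts are then independent, with mass functions proportional to $i\mapsto\phi(u_j+i\mu)$. These are positive and log-concave. Let the target choose $J$ by Lemma 2.1. The formulas below show that the rule is measurable in $u$.

Given $u$, an integer vector $k$ with sum $t$ is observed with probability $p(t\mid u)\nu_t(k)$ under $H_0$. Under the strategy it is observed with probability $p(t-1\mid u)\nu_t(k)$. The law of $u$ is the same in both cases. Using the rule independently in each frame therefore gives likelihood ratio $e^\Lambda$, which proves part 2.

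Against this strategy, no test improves on the Neyman–Pearson test based on $\Lambda$. By part 1, that test has the same power against every strategy. The remaining assertions follow. □

## 2.1 Proof of Lemma 2.1

We use induction on $n$. For $n=1$, take $J=1$.

For $n\ge2$, let $\alpha$ and $\beta$ be the mass functions of $K_1$ and of $K_2+\dots+K_n$. Both are positive and log-concave, since convolution preserves log-concavity on $\mathbb Z$ [14]. Under $\nu_t$, the first coordinate has mass function $\alpha_t(i)\propto\alpha(i)\beta(t-i)$. Let $F_t$ be its distribution function. The ratios

$$\frac{\alpha_{t+1}(i)}{\alpha_t(i)}\propto\frac{\beta(t+1-i)}{\beta(t-i)},\qquad \frac{\alpha_{t+1}(i)}{\alpha_t(i-1)}\propto\frac{\alpha(i)}{\alpha(i-1)}$$

are respectively nondecreasing and nonincreasing in $i$. A monotone likelihood ratio implies stochastic order, so $F_t(i-1)\le F_{t+1}(i)\le F_t(i)$. Hence

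$$\theta_t(i)=\frac{F_t(i)-F_{t+1}(i)}{\alpha_t(i)}\in[0,1].$$

Given $K$ with sum $t$, take $J=1$ with probability $\theta_t(K_1)$. Otherwise apply the rule for $n-1$ variables to $(K_2,\dots,K_n)$. The new first coordinate equals $i$ with probability

$$\alpha_t(i-1)\theta_t(i-1)+\alpha_t(i)\big(1-\theta_t(i)\big)=\alpha_{t+1}(i).$$

In both ways of arriving at $i$, the other coordinates end with the law of $(K_2,\dots,K_n)$ given that their sum is $t+1-i$. In the first they had this law already, and in the second they have it by induction. Thus $K+e_J\sim\nu_{t+1}$. □

# 3 Proof of Theorem 1.2

We write $g$ for the noise density and $Z\sim g$, since Section 6 uses the same proof for other densities. From (1.3),

$$f(x+\mu)=f(x)+1,\qquad \sum_{i\in\mathbb Z}f(x+i\mu)g(x+i\mu)=0. \tag{3.1}$$

In particular $Ef(Z)=0$, and under every strategy $\sum f(X_j^{(k)})=\sum f(z_j^{(k)})+m$. The risk of the staircase test is therefore at most

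$$P\Big\{\Big|\sum_{j,k}f(z_j^{(k)})\Big|\ge m/2\Big\}. \tag{3.2}$$

The sum has variance $mm^*$, so Chebyshev's inequality proves part 1.

For the lower bound we use a strategy that is easier to analyze than that of Section 2. Define

$$h(x)=\frac1{g(x)}\sum_{i\ge1}f(x+i\mu)g(x+i\mu)=-\frac1{g(x)}\sum_{i\le0}f(x+i\mu)g(x+i\mu). \tag{3.3}$$

Then $h>0$: use the first expression if $f(x+\mu)\ge0$, and the second otherwise. Put $\tilde h=h+f$ and $\delta(x)=h(x-\mu)-h(x)$. By (3.3),

$$h(x-\mu)g(x-\mu)=\tilde h(x)g(x), \tag{3.4}$$

so $\tilde h>0$. The following lemma, which contains part 3, is proved in the Appendix.

**Lemma 3.1** *Let $B(x)=(1+|x|/\mu)^2$. Uniformly in $\mu\ge1$,*

$$|f(x)|+h(x)+h(x-\mu)\le CB(x),\qquad E\big[B(Z)^4;\,|Z|>\mu\big]\le Cv.$$

*Moreover, $v\sim\frac\pi2P(Z>\mu/2)$ as $\mu\to\infty$.*

By (3.4) and (3.1),

$$v=\int f(x)\big[(hg)(x-\mu)-(hg)(x)\big]dx=\int\big[f(x+\mu)-f(x)\big](hg)(x)\,dx=Eh(Z).$$

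Hence also $E\tilde h(Z)=v$. On $[-\mu,\mu]$, all of $f,h,\tilde h,\delta$ are bounded by $C$. Splitting expectations at $|Z|=\mu$ and using Lemma 3.1, we obtain

$$Ef^4+Eh^2+Eh^4+E\tilde h|\delta|+E(\tilde h\delta)^2\le Cv. \tag{3.5}$$

Write $M=m^*$, and assume $M\ge1$. For one frame $x$, let

$$F=\sum_jf(x_j),\qquad H=\sum_jh(x_j),\qquad G=\sum_j\tilde h(x_j)|\delta(x_j)|.$$

Under $H_0$ these are sums of i.i.d. terms, so (3.5) gives

$$E_0F^2=E_0H=M,\qquad E_0F^4+E_0(H-M)^4+E_0G^2\le CM^2. \tag{3.6}$$

**The strategy.** Independently in each frame, the target chooses pixel $j$ with probability $h(z_j)/\sum_ih(z_i)$. By (3.4), the likelihood ratio of one frame is

$$L=\sum_j\frac{\tilde h(x_j)}{H+\delta(x_j)}.$$

Let $\psi(t)=1/\max(t,M/2)$, which has Lipschitz constant $4/M^2$. Put

$$L'=\sum_j\tilde h(x_j)\,\psi\big(H+\delta(x_j)\big)\le L.$$

Undoing the shift in each term by (3.4) gives $E_0L'=E_0[H\psi(H)]$. Hence, by (3.6),

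$$E_0(L-L')\le P_0(H<M/2)\le C/M^2. \tag{3.7}$$

Since $\sum_j\tilde h(x_j)=H+F$, the variable $\xi=L'-1-F/M$ satisfies

$$\xi=\sum_j\tilde h(x_j)\big[\psi(H+\delta(x_j))-\psi(H)\big]+\big[H\psi(H)-1\big]+F\big[\psi(H)-\psi(M)\big].$$

Therefore

$$|\xi|\le \frac{4G}{M^2}+1\{H<M/2\}+\frac{4|F|\,|H-M|}{M^2}.$$

Also $E_0\xi=-E_0(L-L')$. By (3.6), (3.7) and the Cauchy–Schwarz inequality,

$$E_0\xi^2\le C/M^2,\qquad |E_0\xi|\le C/M^2. \tag{3.8}$$

**The limit.** Let $0<c<\infty$. Index the above quantities by the frame $k$, and put $T=\sum_kF_k/M$. All limits below are under $H_0$.

By (3.6), $\sum_kE_0(F_k/M)^4\to0$. Hence

$$T\Longrightarrow N(0,c),\qquad \sum_k(F_k/M)^2\to_pc,\qquad \max_k|F_k/M|\to_p0.$$

By (3.7) and (3.8), both the sum and the sum of squares of the remainders $L_k-1-F_k/M$ tend to $0$ in probability. Expanding the logarithm, we find that $Y=\prod_kL_k$ satisfies

$$\log Y=T-c/2+o_p(1).$$

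Let $\log Y_\infty\sim N(-c/2,c)$. Then

$$R\ge E_0\min(1,Y)\to E\min(1,Y_\infty)=2\Phi(-\sqrt c/2).$$

The upper bound (3.2) has the same limit.

For $c=\infty$, use part 1. For $c=0$, note that the least sum of errors against our strategy is nonincreasing in $m$, and compare with arbitrarily small $c>0$. In this case the bound (3.2), being at most $1$, is again sharp.

It remains to treat $\Lambda$ for $0<c<\infty$. Since $E_0Y=EY_\infty=1$, the sequence $Y$ is uniformly integrable. So for fixed $A$,

$$E_0\big|Y-\min(e^{T-c/2},A)\big|\to E(Y_\infty-A)_+ .$$

By Section 2, $e^\Lambda$ is the conditional expectation of $Y$ given the reduced data. By (3.1), $T$ is a function of the reduced data. By Jensen's inequality, replacing $Y$ by $e^\Lambda$ does not increase the left side. Letting $A\to\infty$ gives $\Lambda=T-c/2+o_p(1)$. Le Cam's third lemma, applied to the reduced data, gives the limit under $H_1$. □

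# 4 Proof of Theorem 1.3

Part 1 follows from Theorem 1.4, which is proved in Section 5. Here we prove part 2.

Put $\ell=\sqrt{2\log n}$, so that $\mu=\sqrt s\,\ell$. Let $P$ be the null law of one frame, and let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and subadditive over products. It suffices to find a rule for one frame whose law $Q$ satisfies $m\,\mathrm{Hel}^2(P,Q)\to0$.

For a function $p\ge0$ on $\mathbb R$, put

$$\mathcal D(p)=\int\min\Big\{p,\ \frac{p^2}{n\phi}\Big\}.$$

We use two lemmas, proved below.

**Lemma 4.1** *Fix $b>0$ and $0\le\sigma\le1$. Suppose that $p(x)\le C\ell\exp\{-(|x|-b\ell)_+^2/(2\sigma^2)\}$, where for $\sigma=0$ the exponential means $1\{|x|\le b\ell\}$. Then $\mathcal D(p)\le C\ell^3n^{-\rho(b,\sigma)}$.*

**Lemma 4.2** *Let $Q$ be the law of a frame in either of the following cases.*

*(i) One uniformly chosen pixel has density $p$, and the others are independent $N(0,1)$.*

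*(ii) The number $d\ge2$ is fixed, the target takes the offered pixel with the smallest $W$, and $p$ is the density of the observation at that pixel.*

*Then $\mathrm{Hel}^2(P,Q)\le C\,(1/n+\mathcal D(p))$.*

**The case of fixed $d$.** Here $\mu=b\ell$. The target takes the offered pixel with the smallest $W$, whose value we call $W_{\min}$. Then $p(x)=q(x-\mu)$, where $q$ is the density of $\sqrt a\,W_{\min}+\sqrt{1-a}\,V$. Since the chosen pixel is one of $d$, we have $q\le d\phi$.

For $w\ge0$, the density $d\phi(w)\bar\Phi(w)^{d-1}$ of $W_{\min}$ is at most $\sqrt d$ times the $N(0,1/d)$ density. So the event $W_{\min}\ge0$ contributes to $q$ at most $\sqrt d$ times the $N(0,\sigma^2)$ density. At $x\ge0$, the event $W_{\min}<0$ contributes at most the $N(0,1-a)$ density, and nothing if $a=1$. Hence $q(x)\le Ce^{-x^2/(2\sigma^2)}$ for $x\ge0$.

Lemma 4.1 therefore applies to $p\,1_{[0,\infty)}$. For $x<0$ we have $p(x)\le d\phi(x-\mu)\le d\phi(x)$, so the negative half-line contributes at most $d/n$ to $\mathcal D(p)$. Lemma 4.2 gives

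$$\mathrm{Hel}^2(P,Q)\le C\ell^3n^{-\rho(b,\sigma)}=o(1/m).$$

**The case $d\to\infty$.** If $a=0$, the target chooses uniformly among the offered pixels. This reproduces the case $d=1$, which has the same $b$ and $\sigma$.

Let $a>0$, and put $w_0=\min\{\sqrt\kappa,\sqrt s/(2\sqrt a)\}$. Then

$$\sqrt a\,w_0=\sqrt s-b\le b. \tag{4.1}$$

Fix $\eta>0$ so small that $r<\rho(b+\eta,\sigma)$, and also $\eta<w_0$ if $\kappa>0$. Call a pixel *good* if $|W+w_0\ell|\le\eta\ell$, and let $\omega$ be the probability of this event. The target chooses uniformly among the good offered pixels, and arbitrarily if there are none.

If $\kappa>0$, then $\omega\ge n^{-(w_0-\eta)^2-o(1)}$, so $d\omega$ grows as a power of $n$. If $\kappa=0$, then $1-\omega\le2n^{-\eta^2}$. In both cases, for large $n$,

$$(1-\omega)^d\le1/n,\qquad n\omega\ge1. \tag{4.2}$$

Let $p_0$ be the density of $z$ at a good pixel, and let $p_1=p_0(\cdot-\mu)$. If $a<1$, both are mixtures of normal densities of variance $\sigma^2$. By (4.1), the centers have absolute value at most $(b+\eta)\ell$. If $a=1$, both are supported in $[-(b+\eta)\ell,(b+\eta)\ell]$. They are then bounded by $C\ell$, because in this range $\phi$ varies by a bounded factor over an interval of length $1/\ell$. By Lemma 4.1,

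$$\mathcal D(p_0)+\mathcal D(p_1)\le C\ell^3n^{-\rho(b+\eta,\sigma)}. \tag{4.3}$$

We must also account for the noise value that the target removes. Give each good pixel an independent uniform label in $(0,\omega)$, and each other pixel one in $(\omega,1)$. Unconditionally, the labels are i.i.d. uniform on $(0,1)$. Let $\tilde Q$ be the law of the frame when $\mu$ is added to the pixel with the smallest of all $n$ labels.

Given the $W$'s and $V$'s, this pixel is uniform among the good pixels, if there are any. So is the target's actual choice, conditionally on being offered a good pixel. By (4.2), $Q$ and $\tilde Q$ are within $1/n$ in total variation. Hence $\mathrm{Hel}^2(Q,\tilde Q)\le2/n$.

Let $\lambda$ be the smallest label, and condition on a value $\lambda<\omega$. Under $\tilde Q$, the chosen pixel is then uniform and its observation has density $p_1$. The other pixels are independent, with density

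$$\phi_\lambda=\frac{\phi-\lambda p_0}{1-\lambda}.$$

Since $p_0\le\phi/\omega\le n\phi$, we have $\int p_0^2/\phi=n\mathcal D(p_0)$. Therefore

$$\mathrm{Hel}^2(\phi_\lambda,\phi)\le\int\frac{(\phi_\lambda-\phi)^2}{\phi}\le\Big(\frac\lambda{1-\lambda}\Big)^2n\,\mathcal D(p_0).$$

The density of $\lambda$ is $n(1-\lambda)^{n-1}$, so $E[\lambda^2/(1-\lambda)^2]=2/((n-1)(n-2))$. Also $P(\lambda\ge\omega)\le1/n$ by (4.2).

Let $Q'$ be the law in Lemma 4.2(i) with $p=p_1$. Convexity and subadditivity give

$$\mathrm{Hel}^2(\tilde Q,Q')\le\frac2n+\frac{2n^2}{(n-1)(n-2)}\,\mathcal D(p_0).$$

Lemma 4.2 bounds $\mathrm{Hel}^2(Q',P)$. By the triangle inequality and (4.3),

$$\mathrm{Hel}^2(P,Q)\le C\ell^3n^{-\rho(b+\eta,\sigma)}=o(1/m).\qquad□$$

## 4.1 Proof of Lemma 4.1

Write $\rho=\rho(b,\sigma)$. Taking $y=0$ in (1.4) shows that $\rho\le(1-b^2)_+$. So for $|x|\le b\ell$, the integrand of $\mathcal D(p)$ is at most $C\ell^2\min(1,n^{b^2-1})\le C\ell^2n^{-\rho}$.

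If $\sigma>0$ and $|x|=(b+\sigma y)\ell$ with $y>0$, the integrand is at most

$$C\ell^2\,n^{-\max\{y^2,\,1+2y^2-(b+\sigma y)^2\}}\le C\ell^2\,n^{-\max(\rho,\,y^2)}.$$

Integrating, and using $\rho\le1$, gives the result. □

## 4.2 Proof of Lemma 4.2

Put $d=1$ in case (i). In both cases the frame can be generated as follows. Draw a vector $(Y_1,\dots,Y_d)$ with $Y_1\sim p$. Place it at an independent uniform ordered $d$-tuple of distinct pixels, and fill the rest with independent noise. In case (ii), $Y_2,\dots,Y_d$ are the offered pixels that were not chosen, in random order.

In case (ii), let $u=\bar\Phi(W_{\min})$, so that $P(u\le t)=t^d$. Given $(u,Y_1)$, the variables $Y_2,\dots,Y_d$ are independent. Each has the law of $z$ conditioned on $W>W_{\min}$, whose density is at most $\phi/u$. In case (i), put $u=1$. In both cases $Eu^{-(d-1)}=d$.

Let $\mathcal E=\{u^d\ge1/n,\ p(Y_1)\le n\phi(Y_1)\}$. Its complement has probability $\epsilon\le1/n+\mathcal D(p)$. Let $L$ be the density, relative to $P$, of the part of $Q$ generated on $\mathcal E$. Since $E_PL=1-\epsilon$,

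$$\mathrm{Hel}^2(P,Q)\le2\epsilon+2E_P(L-1)^2=6\epsilon+2(E_PL^2-1). \tag{4.4}$$

For $I\subset\{1,\dots,d\}$, let $G_I$ be the sub-probability density of $(Y_i)_{i\in I}$ on $\mathcal E$, relative to standard Gaussian measure. If $1\notin I$, then $G_I\le d$. If $1\in I$, then

$$G_I(y)\le w(y_1)\qquad\text{and}\qquad G_I(y)\le n^{(|I|-1)/d}\,\frac{p(y_1)}{\phi(y_1)}\,1\{p(y_1)\le n\phi(y_1)\}. \tag{4.5}$$

Here $w(y)=(p(y)/\phi(y))\,E[u^{-(d-1)}\mid Y_1=y]$, so that $\int w\phi=d$.

Now $E_PL^2$ is the average of $E_P[G_IG_{I'}]$ over two independent tuples. The sets $I$ and $I'$ index the shared pixels in the two tuples, and both factors are evaluated at those pixels. There are three possibilities.

- The tuples are disjoint. The term is at most $1$.
- They meet, but their first pixels differ. This has probability at most $d^2/n$. By the first bound in (4.5) and the bound for $1\notin I$, the term is at most $d^2$.
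- They have the same first pixel and share $i$ others. This has probability at most $Cn^{-1-i}$. By the second bound in (4.5), the term is at most $n^{2i/d}\cdot n\mathcal D(p)$. This is at most $n^{i+1}\mathcal D(p)$, since either $d\ge2$ or $i=0$.

Hence $E_PL^2-1\le C(1/n+\mathcal D(p))$, and (4.4) completes the proof. □

## 4.3 Proof of (1.5) and (1.6)

Let $b<1$. The convex quadratic $1+2y^2-(b+\sigma y)^2$ is positive at $0$. It has its minimum, $1-2b^2/(2-\sigma^2)$, at $y_*=b\sigma/(2-\sigma^2)$. This minimum is at least $y_*^2$ exactly in the first case of (1.5), and then it equals $\rho$.

Otherwise the quadratic crosses $y^2$ once in $(0,y_*)$, at the smallest positive root $y_0$ of $(1-\sigma^2)y^2-2b\sigma y+1-b^2=0$. Then $\rho=y_0^2$, which is the second case.

For (1.6), note that $b\le\sqrt s$ and $\sigma<1$, while $\rho^*(s)=\rho(\sqrt s,1)$. Let $y$ attain the minimum in (1.4). If $y=0$, then $\rho(b,\sigma)\ge1-s>\rho^*(s)$. If $y>0$, replacing $(b,\sigma)$ by $(\sqrt s,1)$ strictly lowers the second term of the maximum. A small decrease of $y$ then puts both terms below $\rho(b,\sigma)$. □

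# 5 Proof of Theorem 1.4

**Part 1.** Eicker [7] and Jaeschke [11] showed that, for $N$ i.i.d. null observations, $HC^\pm/\sqrt{2\log\log N}\to_p1$. So the Type I error tends to $0$. The same limit holds for $HC^\pm(z)$ under $H_1$, whatever the strategy.

Let $Y_k=z_{J_k}^{(k)}$ and $\Delta=HC^\pm(X)+HC^\pm(z)$. For every real $t$,

$$\#\{k:\ Y_k\le t<Y_k+\mu\}=A_X(t)-A_z(t)\le\Delta\sqrt N\,e^{-t^2/4}.$$

For $t>0$, let $M_t$ count the frames with $Y_k+\mu>t$ or $Y_k\le-t$. In such a frame, the interval $[Y_k,Y_k+\mu)$ contains a point $\pm(t+i\mu)$ with $i\ge0$ an integer. Summing the last display over these points gives, for $\mu\ge1$,

$$M_t\le C\Delta\sqrt N\,e^{-t^2/4}. \tag{5.1}$$

We next bound $M_t$ from below. Condition on all the $W$'s, all the $D$'s and the target's seed. The variables $V_{J_k}^{(k)}$ are then i.i.d. $N(0,1)$. Let $W_{\min}^{(k)}$ be the smallest offered $W$ in frame $k$. That frame is counted with conditional probability at least

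$$q_k=P_V\Big\{\max\big(\sqrt a\,W^{(k)}_{\min},-\mu/2\big)+\mu+\sqrt{1-a}\,V>t\Big\},\qquad V\sim N(0,1).$$

To see this, use the event $Y_k+\mu>t$ if $\sqrt a\,W_{J_k}^{(k)}\ge-\mu/2$. Otherwise use the event $Y_k\le-t$ and the symmetry of $V$.

The $q_k$ are i.i.d. and do not depend on the strategy. With $q=Eq_1$, we obtain $Ee^{-M_t}\le(1-(1-e^{-1})q)^m$. Markov's inequality gives

$$P(M_t\le mq/2)\le e^{-mq/8}. \tag{5.2}$$

Since $r>\rho(b,\sigma)$, there are $y\ge0$ and $0<\eta<b$ such that

$$r>y^2,\qquad \zeta:=r-1-2y^2+(b-\eta+\sigma y)^2>0.$$

Take $t=(b-\eta+\sigma y)\ell$. We claim that $q\ge n^{-y^2-o(1)}$.

- If $d$ is fixed, require that all offered $W$'s be at least $\sqrt a\,y\ell/(d\sigma)$, and that $V\ge\sqrt{1-a}\,y\ell/\sigma$. This has probability $n^{-y^2-o(1)}$, because $a/d+1-a=\sigma^2$. It forces $\sqrt a\,W_{\min}+\sqrt{1-a}\,V\ge\sigma y\ell$, and $\mu=b\ell$.
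- If $d\to\infty$, a union bound gives $W_{\min}\ge-(\sqrt\kappa+\eta/2)\ell$ with probability tending to one. On this event, $\max(\sqrt a\,W_{\min},-\mu/2)+\mu\ge(b-\eta/2)\ell$. It remains to require $V\ge y\ell$, which has probability $n^{-y^2-o(1)}$.

This proves the claim, and so $mq\to\infty$. By (5.1) and (5.2), $\Delta\ge n^{\zeta/2-o(1)}$ with probability tending to one, uniformly over strategies. Since $HC^\pm(z)=O_p(\sqrt{\log\log N})$, part 1 follows.

**Part 2.** Fix $\sqrt s<\theta<1$. The minimum of a frame of noise exceeds $-\theta\ell$ with probability at most $\exp(-n^{1-\theta^2-o(1)})$. Hence, with probability tending to one:

- every altered pixel remains below $-(\theta-\sqrt s)\ell$;
- more than $\alpha_0N$ noise values exceed this level;
- every frame has at least $n/3$ nonnegative noise values.

On this event $HC_N^*$ has the same value on $X$ as on $z$. Its power therefore has the same limit as its Type I error, namely $0$.

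Jin's log-likelihood ratio is $\sum_k\log\big(n^{-1}\sum_je^{\mu X_j^{(k)}-\mu^2/2}\big)$. On the same event it exceeds its value on $z$ by at most $3m/n\to0$. For $r>\rho^*(s)$, its value on $z$ tends to $-\infty$ in probability [12, Section 4]. So its power also tends to $0$. □

# 6 Extension

Jin [12] also studies the generalized Gaussian densities

$$g(x)\propto\exp(-|x|^\gamma/\gamma),\qquad\gamma>0,$$

and points to $\gamma<1$ as a model for steganography. Let the noise in (1.1) be i.i.d. with density $g$. Define $\Lambda$, $f$, $v$ and $m^*$ with $g$ in place of $\phi$, and with $Z\sim g$.

**Theorem 6.1** *Let the target be fully informed.*

1. *Theorem 1.1 holds for every positive log-concave noise density on $\mathbb R$, and in particular for $\gamma\ge1$.*
2. *Theorem 1.2 holds for every fixed $\gamma>0$. With $\mu=(\gamma s\log n)^{1/\gamma}$, $0<s<2^\gamma$, and $m=\lceil n^r\rceil$, the detection boundary is*
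$$r=1-2^{-\gamma}s.$$

**Proof.** Section 2 uses only that the density is positive and log-concave. Section 3 uses only Lemma 3.1 and the first paragraph of Section 2. That paragraph does not need log-concavity, and the Appendix proves Lemma 3.1 for every $\gamma>0$. Finally, $P(Z>\mu/2)=n^{-2^{-\gamma}s+o(1)}$. □

The constant $\pi/2$ in Theorem 1.2 is thus the same for all $\gamma$. For $\gamma\le1$, the boundary found in [12] for the sparse mixture is $r=1-s$. Relative to it, evasion costs exactly a factor $2$ in amplitude, at every $0<r<1$.

# 7 Discussions

## 7.1 Re-parametrization and Sparse Normal Means

Our results also settle the sparse normal means problem with a common positive amplitude and a support that depends on the noise. Observe $X_i=z_i+\mu1\{i\in A\}$ for $1\le i\le N$, with $z_i$ i.i.d. $N(0,1)$. Under the null, $A$ is empty. Under the alternative, $A$ is any $m$-element set, chosen after seeing $z$.

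**Corollary 7.1** *Suppose that $\mu\ge1$, $m\to\infty$, $m/N\to0$ and $m^2/(Nv)\to c\in[0,\infty]$. Then the minimax risk tends to $2\Phi(-\sqrt c/2)$.*

**Proof.** The alternative raises $\sum_if(X_i)$ by exactly $m$. The staircase test gives the upper bound, by Chebyshev's inequality if $c=\infty$, and by (3.5) and Lyapunov's theorem if $0<c<\infty$. For $c=0$ the upper bound is trivial.

For the lower bound, let $c<\infty$ and form $m$ frames of $n=\lfloor N/m\rfloor$ coordinates, leaving the others untouched. Then $m/m^*\to c$ and $m^*\to\infty$, so Theorem 1.2 applies. □

Take $m=\lceil N^{1-\beta}\rceil$ and $\mu=\sqrt{2\alpha\log N}$, with $1/2<\beta<1$. The detection boundary is then the straight line

$$\alpha=8(\beta-1/2).$$

For a support independent of the noise, the Ingster–Donoho–Jin boundary [5] is $\alpha=\beta-1/2$ for $\beta\le3/4$, and $\alpha=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$.

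## 7.2 Discussions on the Model

Although Theorem 1.1 uses remainders modulo $\mu$, the staircase test does not need the exact amplitude. For Gaussian noise, differentiating (1.3) shows that $f'(x)$ is $\mu$ times the variance of $i$ under weights proportional to $\phi(x+i\mu)$. So $f$ is increasing. The bound (3.2) therefore remains valid if the target also chooses its amplitude in each frame, provided that it is at least $\mu$.

For general $(a,d)$-targets we have found the boundary, but not the limiting risk on it. For $\gamma<1$ our solution is asymptotic only.

## 7.3 Relation to Other Work

The multiple-looks model and its calibration are Jin's [12]. The function $\rho(b,\sigma)$ is, in Jin's coordinates, the boundary of Cai, Jeng and Jin [4] for sparse mixtures whose non-null component has variance $\sigma^2$. The content of Theorem 1.3 is that the problem over all strategies has a boundary of this form, with the stated $b$ and $\sigma$. The statistic $HC^\pm$ is the weighted Kolmogorov statistic of Anderson and Darling [2].

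The closest work on perturbations chosen after seeing the noise is as follows.

- Mendelson, Paouris and Vershynin [16] show that, for highly symmetric sets of perturbations, the detectable radius is approximately twice a scaled Gaussian width. Our threshold $s=4$ shows the same factor $2$.
- Abdalla, Paouris and Vershynin [1] compare such an adversary with a least favorable prior, including for sparse vectors with unrestricted signs. See also Huang [9].
- Smirnov [17] treats perturbations with entries in $\{0,\pm\mu\}$, and finds the fraction of coordinates that can be altered undetectably.

Smirnov's construction, like the earlier one of Liu, Sah and Sawhney [15], works within residue classes modulo $\mu$. We take that device from them. Their steps have both signs and can preserve the Gaussian law exactly. Ours are positive and cannot, so the problem is to identify the information that must leak. To our knowledge, the exact solution, the constant in $m^*$, and the boundaries for $(a,d)$-targets are new.

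Lemma 2.1 is classical in substance [6, 10]. The weight $h$ is the discrete Stein kernel of the integer part given the remainder; see [3, 8]. Games of adaptive steganography are studied in [13], where positions are chosen using the known distribution of a binary cover.

# 8 Appendix

We prove Lemma 3.1 for $g(x)\propto\exp(-|x|^\gamma/\gamma)$, with $\gamma>0$ fixed and $\mu\ge1$.

**Pointwise bounds.** For $|x|\le\mu/2$,

$$|f(x)|\le\sum_{i\ne0}|i|\frac{g(x+i\mu)}{g(x)}\le\sum_{i\ne0}|i|\exp\Big\{-\frac{(|i|-1/2)^\gamma-2^{-\gamma}}\gamma\Big\}\le C.$$

By (3.1), $|f(x)|\le C+|x|/\mu$ for all $x$.

Put $y=|x|/\mu$. Use the first expression in (3.3) for $x\ge0$, and the second for $x<0$. In both cases,

$$h(x)\le\sum_{i\ge0}(C+y+i)\exp\Big\{-\frac{(y+i)^\gamma-y^\gamma}\gamma\Big\}.$$

The terms with $i\le y$ sum to at most $C(1+y)^2$. For $i>y$ we have $(y+i)^\gamma-y^\gamma\ge(1-2^{-\gamma})i^\gamma$, so these terms sum to at most $C$. Thus $h\le CB$. Since $B(x-\mu)\le4B(x)$, the first assertion follows.

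**The size of $v$.** Write $Z=\mu K+U$, with $K\in\mathbb Z$ and $0\le U<\mu$. By (3.1), $f(Z)=K-E[K\mid U]$. Hence

$$v=\min_\chi E\big(K-\chi(U)\big)^2,$$

where the minimum is over measurable functions $\chi$.

On the event $-\mu\le Z<\mu$, the variable $K$ is $-1$ or $0$. The contribution of this event is minimized by a function $\chi$ with values in $[-1,0]$, and the minimum is

$$I=\int_0^\mu\frac{g(u)g(\mu-u)}{g(u)+g(\mu-u)}\,du=2\int_{\mu/2}^\mu\frac{g(u)}{1+g(u)/g(\mu-u)}\,du.$$

Using this $\chi$ for the upper bound, we obtain

$$I\le v\le I+4E\big[B(Z);\,|Z|>\mu\big]. \tag{8.1}$$

Let $\mu\to\infty$ and put $\lambda=(\mu/2)^{\gamma-1}$, so that $\lambda\mu\to\infty$. We have $P(Z>x)\sim g(x)/x^{\gamma-1}$ as $x\to\infty$. So, given $Z>\mu/2$, the variable $\lambda(Z-\mu/2)$ converges in law to a standard exponential. Also

$$\frac{g(\mu/2+t/\lambda)}{g(\mu/2-t/\lambda)}\to e^{-2t},$$

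locally uniformly in $t$. The factor multiplying $g(u)$ in the second expression for $I$ lies in $[0,1]$. Therefore

$$\frac{I}{P(Z>\mu/2)}\to2\int_0^\infty\frac{e^{-t}}{1+e^{-2t}}\,dt=\frac\pi2.$$

Finally,

$$E\big[B(Z)^4;\,|Z|>\mu\big]=\exp\{-(1+o(1))\mu^\gamma/\gamma\}=o(I).$$

With (8.1), this gives the asymptotic formula for $v$, and the second assertion of the lemma for large $\mu$. On a bounded range of $\mu\ge1$, the left side is bounded and $I$ is bounded away from $0$. So the second assertion holds for all $\mu\ge1$. □
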